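# From Intrinsic Dimension to Adapter Size: A Square-Root Rank Bound for Noise-Tolerant Nonlinear Fine-Tuning

Claude

*Autonomous unpublished manuscript*

## Abstract

Low-rank adaptation (LoRA) and Latent Task Embedding (LatTE) are both motivated by the finding that fine-tuning succeeds inside a random parameter subspace of small dimension $k$. Updates in such a subspace are dense and typically of full rank, so the finding does not by itself justify either method. We prove the missing implication without linearizing the network or assuming convexity. Consider any network that applies each of its $L$ adapted matrices once, to at most $T$ tokens, and any bounded loss. Suppose that a Gaussian random $k$-dimensional subspace contains a solution of prescribed scale that tolerates a specified isotropic weight noise of relative size $\delta$. Then some LoRA update of rank $O(\sqrt k)$ matches its loss within $\varepsilon$. The hidden factor is polynomial in $L$, $T$, $1/\delta$ and $1/\varepsilon$, and is independent of the widths and the number of examples. For multilayer perceptrons whose activations are not concentrated on few coordinates, the same hypothesis gives a LatTE model of auxiliary width $O(k)$. Both orders in $k$ are optimal. Without noise tolerance, a task of intrinsic dimension one can require rank proportional to the width. The results concern the existence of adapters and do not cover training.

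## 1 Introduction

Parameter-efficient fine-tuning (PEFT) rests on the belief that a pretrained model needs only a small correction for each new task. The usual evidence is the *intrinsic dimension* experiment, in which training is confined to a random $k$-dimensional subspace of the parameters (Li et al., 2018). For language models, a few hundred or a few thousand dimensions often recover most of the accuracy of full fine-tuning (Aghajanyan et al., 2021). This observation motivated LoRA (Hu et al., 2022).

Lee, Song and Gowda (2026) point out that low intrinsic dimension has not been shown to be *sufficient* for low-rank adaptation. They also suggest that the motivation behind LoRA extends to their own method, LatTE, which borders each frozen matrix with $r$ trainable rows and columns. Their expressivity theorems treat linear models and a single attention matrix, and their evidence for nonlinear networks is experimental.

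The difficulty lies in the nonlinearity. A solution in a random subspace is a combination of dense Gaussian matrices. The network may rely on this dense part, for example as a source of random features, so truncating the spectrum can destroy the solution. Averaging over subspaces can also fail, because an average of solutions to a nonconvex problem need not be a solution.

This leads to the question we study: *what does intrinsic dimension $k$ guarantee about adapter size in a nonlinear network?* We make three contributions.

1. For bounded losses and networks that apply each adapted matrix once, noise-tolerant intrinsic dimension $k$ implies that LoRA rank $O(\sqrt k)$ suffices (Theorem 1). The same holds when $k$ is replaced by the Kullback–Leibler divergence of a distribution of noise-tolerant solutions from an isotropic Gaussian (Theorem 2).
2. For multilayer perceptrons (MLPs) with spread activations, the same hypothesis implies that LatTE width $O(k)$ suffices (Theorem 3).
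3. Neither order can be improved, and noise tolerance cannot be dropped (Theorems 4 and 5).

Here the number of adapted matrices, the number of tokens, the noise level, the spread and the accuracy are held fixed. The theorems give the dependence on each.

## 2 Related Works

**Intrinsic Dimension.** Larsen et al. (2022) relate the success of random-subspace training to the Gaussian width of loss sublevel sets, and Cheng et al. (2026) study when such training succeeds. Gan and Isola (2026) report that task solutions are dense around pretrained weights. Subramanian et al. (2026) connect intrinsic dimension to LoRA by counting the dimension of the manifold of rank-$r$ matrices. We know of no earlier proof of a rank bound from intrinsic dimension for nonlinear networks.

**Expressivity of Adapters.** Zeng and Lee (2024) represent a target network by LoRA with a rank that in general grows with the width. The closest precedent for our square-root bound is Jang et al. (2024). For a *linearized* network with a convex loss and $N$ examples, they obtain solutions of rank $O(\sqrt N)$, in the spirit of Barvinok (1995) and Pataki (1998). We remove the linearization and the convexity, and replace $N$ by the intrinsic dimension. Arora et al. (2018) use noise stability to compress given weight matrices. Our adapter is not an approximation of a given matrix.

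**Low-Rank Random Perturbations.** Sarkar et al. (2025) prove that evolution-strategy updates computed with rank-$r$ noise converge to those computed with Gaussian noise. That is a comparison of averages. We need a comparison that sees events of probability $e^{-k}$, with $k$ as large as order $r^2$.

**Borrowed Techniques.** We use Lindeberg's replacement scheme (see Chatterjee, 2006), an increment inequality of Schechtman (1989), and second-order Gaussian concentration (see Adamczak and Wolff, 2015). The LatTE construction uses Maurey's sampling idea (see Barron, 1993) and neuron duplication as in Net2Net (Chen et al., 2015). The main new step is a comparison between a Gaussian increment and a rank-one increment (Lemmas 2 and 3).

## 3 Our Method

Throughout, $C,c>0$ are absolute constants that may change between occurrences. We write $\|\cdot\|$ for the Frobenius norm and $|\cdot|$ for the Euclidean norm. All maps are measurable.

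### 3.1 Tasks and intrinsic dimension

The adapted weights are $W_l+s_l\Delta_l\in\mathbb R^{m_l\times n_l}$ for $l=1,\dots,L$. The matrices $W_l$ are frozen and the scales $s_l$ are fixed. Our only structural assumption is that the forward pass on an example $\xi$ can be written as
$$X_l=X_l(\xi,Y_1,\dots,Y_{l-1})\in\mathbb R^{n_l\times T},\qquad Y_l=\Delta_lX_l,\qquad \text{loss}=\ell(\xi,Y_1,\dots,Y_L)\in[0,1].\tag{1}$$
The maps $X_l$ and $\ell$ are arbitrary and may be discontinuous. An MLP has this form with $T=1$. So does one forward pass of a Transformer without weight tying on at most $T$ tokens, with any attention, normalization, gating and positional encoding.

A *task* consists of (1) and a distribution of $\xi$, which may be empirical or a population distribution. Write $F(\Delta)=\mathbb E_\xi\,\ell$.

To define noise tolerance, put $q=10T$ and $N_l=U_lV_l^\top/\sqrt q$, where $U_l\in\mathbb R^{m_l\times q}$ and $V_l\in\mathbb R^{n_l\times q}$ are independent standard Gaussian matrices. The entries of $N_l$ are uncorrelated and have variance one. Define
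$$F_\delta(\Delta)=\mathbb E_N F(\Delta+\delta N).$$
On each example, this adds Gaussian noise with a random covariance across tokens. For $T=1$ it is equivalent to Gaussian weight noise whose variance in each layer is drawn as $\delta^2\chi^2_{10}/10$.

**Definition.** Let $G_1,\dots,G_k$ be independent standard Gaussian updates. The task has *$(\eta,\delta)$-intrinsic dimension at most $k$* if, with probability at least $e^{-k}$, some unit vector $\theta\in\mathbb R^k$ satisfies $F_\delta(\sum_j\theta_jG_j)\le\eta$.

The case $\delta=0$ is the usual experiment at prescribed scales. The small success probability lets us cover trained scales as well. Suppose the scales are trained, are stored in $b$ bits in total, and give success with probability $1/2$. Then some fixed choice of scales succeeds with probability at least $2^{-b-1}$, so the definition holds with $\max\{k,b+1\}$ in place of $k$.

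Noise tolerance follows from a Lipschitz condition. Suppose that, whatever the earlier updates are, adding $E$ to $Y_l$ changes the loss by at most $R\|E\|/(\sqrt{m_l}\|X_l\|)$ when the later layers use $\Delta$. Since $\mathbb E\|N_lX_l\|^2=m_l\|X_l\|^2$, switching on the noise from the first layer to the last gives $F_\delta(\Delta)\le F(\Delta)+RL\delta$.

For $\varepsilon,\delta\in(0,1]$, our upper bounds use the quantity
$$\mu=\frac{LT^4}{\varepsilon\delta^4}.$$

### 3.2 Application to LoRA

**Theorem 1.** *If a task of the form (1) has $(\eta,\delta)$-intrinsic dimension at most $k$, then there is an update $\Delta$ with*
$$F(\Delta)\le\eta+\varepsilon,\qquad \max_l\operatorname{rank}\Delta_l\le C\mu^2\sqrt k .$$

We deduce this from a more general statement.

**Theorem 2.** *Consider a task of the form (1). Let $\nu$ be any distribution of updates with $\mathrm{KL}(\nu\,\|\,\mathcal N(0,\lambda I))\le K$ for some $\lambda\in[1,2]$. Then there is an update $\Delta$ with*
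$$F(\Delta)\le\mathbb E_\nu F_\delta+\varepsilon,\qquad \max_l\operatorname{rank}\Delta_l\le C\mu^{3/2}\sqrt{K+1}.$$

For example, suppose a random Gaussian update satisfies $F_\delta\le\eta$ with probability $p$. Conditioning on that event shows that rank $C\mu^{3/2}\sqrt{\log(e/p)}$ attains loss $\eta+\varepsilon$.

The proof follows the quantity $\mathbb E e^{-\beta F_\delta}$ with $\beta$ of order $K$. We write a Gaussian update as a sum of $r$ independent increments and replace them one at a time by rank-one increments of slightly larger variance. Each increment has variance about $1/r$. After we set aside the top $r$ directions of a layer's inputs, their second-moment matrix also has operator norm of order $1/r$. The nonlinear error is governed by $\beta$ times the product of these two numbers, which is why $r^2\gtrsim K$ suffices.

### 3.3 Application to LatTE on the multi-layer perceptron

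Consider a bias-free MLP with any coordinatewise activation $\sigma$ and a linear last layer. A LatTE model of width $r$ (Lee et al., 2026) replaces each weight matrix by
$$\begin{bmatrix}W_l&B_l\\A_l&C_l\end{bmatrix},\qquad C_l\in\mathbb R^{r\times r},$$
and applies $\sigma$ to all hidden coordinates. It returns $y+B\bar y$ from the final expanded vector $[y;\bar y]$. We allow the input expansion $x\mapsto[x;\bar x]$ to be affine.

The auxiliary coordinates that enter a hidden layer are computed at the same time as the main ones. They therefore cannot simply be set to an arbitrary linear function of the main coordinates, as LoRA would require. They can, however, be duplicates of main coordinates.

Call $x\in\mathbb R^n$ *$\kappa$-spread* if $n\|x\|_\infty^2\le\kappa|x|^2$, where $\kappa\ge1$. The *$\kappa$-spread version* of a task sets the loss to one whenever an adapted matrix receives an input that is not $\kappa$-spread. Thus only the solutions need spread activations, and only on most examples.

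**Theorem 3.** *Suppose the $\kappa$-spread version of an MLP task has $(\eta,\delta)$-intrinsic dimension at most $k$. Then a LatTE model of width at most $C\kappa\mu^4k$ has loss at most $\eta+\varepsilon$. Its input expansion only copies coordinates, and can be taken constant if the first matrix is not among those adapted in the hypothesis.*

Theorems 1–3 are proved in Appendix A.

## 4 Lower Bounds

The statements in this section hold for all sufficiently large $k$ and $d$. They are proved in Appendix B.

### 4.1 Rank and noise tolerance

**Theorem 4.** *There are tasks with $L=T=1$ and the following properties.*

*(a) The $(1/50,\delta)$-intrinsic dimension is at most $k$ for every $\delta\in[0,1]$, and every update of rank at most $c\sqrt k$ has loss at least $1/2$.*

*(b) The matrix is $d\times d$, the $(1/50,\delta)$-intrinsic dimension is one for every $\delta\in[0,d^{-1/4}]$, and every update of rank at most $cd$ has loss at least $1/2$.*

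Part (b) at $\delta=0$ confirms the caution of Lee et al. (2026): intrinsic dimension alone gives no width-independent rank bound. At $\delta=d^{-1/4}$, it shows that the factor in Theorem 1 must grow at least like $\delta^{-4}$. Some dependence on $T$ is also necessary, since a loss can test whether $\operatorname{rank}(\Delta X)=T$.

### 4.2 Comparison of LatTE with LoRA

**Theorem 5.** *There is a task on an MLP with two hidden layers and activation $\sigma(t)=\min\{1,\max\{0,t\}\}$ with the following properties. When only the middle matrix is adapted, its $6$-spread version has $(1/50,\delta)$-intrinsic dimension at most $k$ for every $\delta\in[0,1]$. Every LatTE model of width at most $ck$ has loss at least $2/5$, even if it expands all three matrices.*

Thus, for MLPs with the other parameters fixed, the worst-case size guaranteed by intrinsic dimension $k$ is $\Theta(\sqrt k)$ for LoRA and $\Theta(k)$ for LatTE.

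## 5 Conclusion

For bounded losses and forward passes of the form (1), low intrinsic dimension together with noise tolerance implies the existence of a low-rank adapter. The optimal order of the rank is $\sqrt k$, whatever the width of the network. On MLPs with spread activations the same evidence also supports geometric expansion, at a width that is quadratically larger in the worst case.

## Limitations

**Size of the constants.** Only the orders in $k$ are shown to be sharp. The powers of $\mu$ are too large to predict practical ranks, and the bounds are uninformative for long sequences.

**Scope.** We treat Gaussian subspaces, whereas large experiments use structured projections such as Fastfood. Form (1) excludes feeding the output of an adapted matrix back into the same matrix, as happens in free-running generation. The LatTE results concern MLPs and make no claim about residual architectures. We have not measured noise tolerance on pretrained models, and we do not show that gradient descent finds the adapters.

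## A Proof of Theorems

The letter $G$ denotes a standard Gaussian array of the appropriate shape. Besides Gaussian concentration for Lipschitz functions and the Gaussian Poincaré inequality, we use four standard facts.

- **Gibbs inequality.** For bounded $g$, $\log\mathbb E_Pe^g\ge\mathbb E_Qg-\mathrm{KL}(Q\|P)$.
- **Maurey–Pisier inequality** (Pisier, 1986). For Lipschitz $g$ with $\mathbb Eg(G)=0$, we have $\mathbb Ee^{g(G)}\le\mathbb E\exp(\pi^2\|\nabla g(G)\|^2/8)$.
- **Dudley's inequality** (Vershynin, 2018, Section 8.1). Let $(Z_\theta)$ be a continuous process on the unit sphere of $\mathbb R^k$ with $\mathbb P(|Z_\theta-Z_{\theta'}|>t|\theta-\theta'|)\le2e^{-t^2/2}$. Then $\sup|Z_\theta-Z_{\theta'}|\le C(\sqrt k+t)$ with probability at least $1-2e^{-t^2}$.
- **Inverse Wishart moments** (von Rosen, 1988). If $G$ is $t\times q$ with $q>t+3$, then
$$\mathbb E(GG^\top)^{-1}=\frac{I}{q-t-1},\qquad \mathbb E(GG^\top)^{-2}=\frac{(q-1)I}{(q-t)(q-t-1)(q-t-3)}.$$

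### A.1 Smoothing

Let $t\le T$. Let $\Omega$ have the law of $\delta^2GG^\top/q$ for a $t\times q$ matrix $G$. Given any $\varphi_0:\mathbb R^{m\times t}\to[0,1]$, define
$$\Phi(Y,\Gamma)=\mathbb E\,\varphi_0\big(Y+G(\Omega+\Gamma)^{1/2}\big),\qquad \varphi=\Phi(\cdot,0),$$
where $\Gamma\succeq0$ and $G$ is independent of $\Omega$. Call such a function $\Phi$ *admissible*. Admissibility is preserved by translating $Y$, and $\Phi(Y,\Gamma)=\mathbb E\varphi(Y+G\Gamma^{1/2})$.

**Lemma 1.** *Every admissible $\Phi$ is twice continuously differentiable. With $\Lambda_0=CT\delta^{-4}\ge1$,*
$$\|\nabla\Phi\|\le\Lambda_0,\qquad\|\nabla^2\Phi\|_{\rm op}\le\Lambda_0,\qquad\|\nabla_Y^2\Phi\|\le\Lambda_0 .$$
*Moreover, for every orthonormal basis $(e_i)$ of $\mathbb R^m$ and all $p,w\in\mathbb R^t$,*
$$\Big|\sum_i\nabla^2\varphi(Y)[e_ip^\top,e_iw^\top]\Big|\le2\Lambda_0|p||w|.\tag{2}$$

*Proof.* The density of $\Omega$ on the positive definite cone is
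$$\pi(\Omega)\propto(\det\Omega)^{n_0}e^{-q\operatorname{tr}\Omega/(2\delta^2)},\qquad n_0=(q-t-1)/2\ge4.$$
Its extension by zero is $C^2$ on the symmetric matrices. If $g_\Sigma$ denotes the density of $G\Sigma^{1/2}$, then
$$\Phi(Y,\Gamma)=\iint\varphi_0(Y')\,\pi(\Sigma-\Gamma)\,g_\Sigma(Y'-Y)\,dY'\,d\Sigma .$$
We bound the $L^1$ norms of the derivatives of this joint density. Note that $\Sigma=\Omega+\Gamma\succeq\Omega$, that $\mathbb E\Omega^{-1}\preceq C\delta^{-2}I$, and that $\mathbb E\Omega^{-2}\preceq C\delta^{-4}I$.

For a symmetric direction $B$, we have $\partial_B^2\log\pi=-n_0\operatorname{tr}(\Omega^{-1}B\Omega^{-1}B)$. Since $\int\partial_B^2\pi=0$,
$$\mathbb E(\partial_B\log\pi)^2=-\mathbb E\,\partial_B^2\log\pi\le n_0\,\mathbb E\operatorname{tr}(\Omega^{-2}B^2)\le CT\delta^{-4}\|B\|^2 .$$
Also, $\int|\partial_B^2\pi|$ is at most twice this bound.

The score in a $Y$-direction $H$ is $\langle G,H\Sigma^{-1/2}\rangle$, whose second moment is at most $C\delta^{-2}\|H\|^2$. Cauchy–Schwarz now bounds the first derivatives and the mixed second derivatives.

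For the $Y$-Hessian, pair it with a symmetric operator $\mathbf B$ on $\mathbb R^{m\times t}$. Put $\mathbf Q=I\otimes\Sigma^{-1}\preceq\mathbf Q_0=I\otimes\Omega^{-1}$ and $\mathbf B'=\mathbf Q^{1/2}\mathbf B\mathbf Q^{1/2}$. Differentiation multiplies the density by $\langle G,\mathbf B'G\rangle-\operatorname{tr}\mathbf B'$. The second moment of this factor is
$$2\,\mathbb E\operatorname{tr}(\mathbf{QBQB})\le2\,\mathbb E\operatorname{tr}(\mathbf Q_0\mathbf B\mathbf Q_0\mathbf B)\le2\,\mathbb E\operatorname{tr}(\mathbf Q_0^2\mathbf B^2)\le C\delta^{-4}\|\mathbf B\|^2 .$$
This gives the Frobenius bound.

After we integrate out $Y'$ and change variables to $\Omega$, each differentiated integrand is continuous in $(Y,\Gamma)$. The estimates above dominate it by an integrable function of $\Omega$ alone. This justifies the differentiations and gives continuity.

Finally, $\Phi(Y,sww^\top)=\mathbb E\varphi(Y+\sqrt s\,uw^\top)$ for a standard Gaussian vector $u$. Differentiating at $s=0$ gives
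$$\sum_i\nabla^2\varphi(Y)[e_iw^\top,e_iw^\top]=2\langle\nabla_\Gamma\Phi(Y,0),ww^\top\rangle.$$
The bilinear form in (2) is symmetric, so (2) follows. ∎

**Reduction to one matrix.** Fix $l$ and all updates other than $\Delta_l$. Let $\zeta$ consist of $\xi$ and the noise in the other layers. Let the columns of $Q_\zeta$ be an orthonormal basis of the column space of $X_l$. There are at most $T$ of them. The loss depends on the $l$-th update and noise only through $(\Delta_l+\delta N_l)Q_\zeta$, and $\delta N_lQ_\zeta$ has the law of $G\Omega^{1/2}$. Therefore
$$F_\delta(\Delta)=\mathbb E_\zeta\,\Phi_\zeta(\Delta_lQ_\zeta,0)\tag{3}$$
with each $\Phi_\zeta$ admissible. If $X_l=0$, the term is constant. The law of $Q_\zeta$ depends only on $\Delta_1,\dots,\Delta_{l-1}$. By Lemma 1, $F_\delta$ is uniformly Lipschitz in each $\Delta_l$, and hence is continuous.

### A.2 Replacing one increment

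Consider a function $f(Z)=\mathbb E_\zeta\,\varphi_\zeta(ZX_\zeta)$ with admissible $\Phi_\zeta$, where
$$\|X_\zeta\|_{\rm op}\le1,\qquad\|\mathbb E X_\zeta X_\zeta^\top\|_{\rm op}\le\rho .$$
We drop the subscript $\zeta$. Put $\Lambda=C_1T^2\Lambda_0$, where $C_1$ is a sufficiently large absolute constant. The constants $C$ in the proofs of Lemmas 2, 3 and 5 do not depend on $C_1$. Let $\beta>0$ and assume
$$0<h\le a\le1,\qquad\Lambda\beta h\rho\le a^2.\tag{4}$$
Define
$$\Gamma_0=X^\top X,\qquad J=\nabla_Y\Phi(0,h\Gamma_0),\qquad h'=(1+2a)h,$$
$$f_h=\mathbb Ef(\sqrt hG)=\mathbb E_\zeta\Phi(0,h\Gamma_0),\qquad D=\mathbb E\nabla f(\sqrt hG)=\mathbb E_\zeta JX^\top,$$
$$\Xi=-\beta f_h+\tfrac12(1+a)\beta^2h\|D\|^2 .$$

**Lemma 2.** *Under (4), $\ \log\mathbb Ee^{-\beta f(\sqrt hG)}\le\Xi+\Lambda\beta ha/2$.*

*Proof.* We have $|\nabla^2f[H,H]|\le\Lambda_0\mathbb E\|HX\|^2\le\Lambda_0\rho\|H\|^2$. Let $\mathbf X$ be the operator $H\mapsto HX$, and let primes denote an independent copy of $\zeta$. Then
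$$\|\nabla^2f\|^2=\mathbb E\operatorname{tr}\big(\nabla^2\varphi\,\mathbf X\mathbf X'^\top\,\nabla^2\varphi'\,\mathbf X'\mathbf X^\top\big)\le\Lambda_0^2\,\mathbb E\|X^\top X'\|^2=\Lambda_0^2\operatorname{tr}\big[(\mathbb EXX^\top)^2\big]\le\Lambda_0^2T\rho .$$

Set $R(G)=f(\sqrt hG)-f_h-\sqrt h\langle D,G\rangle$. Both $R$ and $\nabla R$ have mean zero. The Hessian of $R$ has operator norm at most $b_1=h\Lambda_0\rho$ and Frobenius norm at most $b_2=h\Lambda_0\sqrt{T\rho}$.

The Poincaré inequality gives $\mathbb E\|\nabla R\|^2\le b_2^2$. The function $\|\nabla R\|$ is Lipschitz with constant $\min\{b_1,b_2\}$. Hence, for $|z|b_1\le c$, the Maurey–Pisier inequality and Gaussian concentration give
$$\mathbb Ee^{zR}\le e^{\pi^2z^2b_2^2/4}\,\mathbb E\exp\Big(\tfrac{\pi^2z^2}{4}\big(\|\nabla R\|-\mathbb E\|\nabla R\|\big)^2\Big)\le e^{Cz^2b_2^2}.$$
Condition (4) permits $z=-\beta(1+1/a)$. Apply Hölder's inequality with exponent $1+a$ on the linear term and exponent $1+1/a$ on $R$. This gives
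$$\log\mathbb Ee^{-\beta f(\sqrt hG)}\le\Xi+C\beta^2h^2\Lambda_0^2T\rho/a\le\Xi+C\Lambda_0\beta ha,$$
where the last step uses (4). ∎

**Lemma 3.** *Let $u,v$ be independent standard Gaussian vectors. Under (4),*
$$\log\mathbb Ee^{-\beta f(\sqrt{h'}uv^\top)}\ge\Xi-\Lambda\beta ha/2 .$$

*Proof.* Put $b=\beta\sqrt{h'}$. The law of $(u,v-bD^\top u)$ has divergence $b^2\|D\|^2/2$ from the law of $(u,v)$. We estimate the mean of $f$ under this shifted law.

Fix $\zeta$ and write
$$\tau=DX,\qquad\omega=X^\top v,\qquad p=\tau^\top u,\qquad w=\omega-sbp\quad(0\le s\le1).$$
Let $Y=\sqrt{h'}uw^\top$ and $\psi(s)=\mathbb E\varphi(Y)$. We need an upper bound for $\psi(1)$.

*The value at zero.* We have $\psi(0)=\mathbb E\Phi(0,h'\omega\omega^\top)$. Also $\mathbb E\omega\omega^\top=\Gamma_0\preceq I$ and $\mathbb E|\omega|^4\le3T^2$. Taylor expansion about $(0,h\Gamma_0)$, with $h\le a$, gives
$$\psi(0)\le\Phi(0,h\Gamma_0)+C\Lambda_0T^2ha.\tag{5}$$

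*The derivative.* We have $\psi'(s)=-b\sqrt{h'}\,\mathbb E[u^\top\nabla\varphi(Y)p]$. Split $u=u_1+u_2$, where $u_1$ is the projection of $u$ onto the column space of $\tau$. That space has dimension at most $T$. The vectors $u_1$, $p$ and $w$ are jointly independent of $u_2$.

Gaussian integration by parts in $u_2$ gives
$$\mathbb E_{u_2}[u_2^\top\nabla\varphi(Y)p]=\sqrt{h'}\,\mathbb E_{u_2}\sum_i\nabla^2\varphi(Y)[e_ip^\top,e_iw^\top],$$
where $(e_i)$ is an orthonormal basis of the orthogonal complement of that space. The sum omits at most $T$ terms of a sum of the form (2). Its absolute value is therefore at most $(T+2)\Lambda_0|p||w|$.

For the term with $u_1$, replace $u_1$ by an independent copy inside $Y$ while holding $w$ fixed. The Hessian bound gives
$$\big\|\mathbb E_{u_2}\nabla\varphi(Y)-\nabla_Y\Phi(0,h'ww^\top)\big\|\le\Lambda_0\sqrt{h'}\,|w|\,(|u_1|+\sqrt T).$$
The gradient and Hessian bounds together give
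$$\big\|\nabla_Y\Phi(0,h'ww^\top)-J\big\|\le\Lambda_0\min\{2,\;h'|w|^2+h\sqrt T\}\le C\Lambda_0\sqrt h\,(|w|+\sqrt T).$$
Moreover, $\mathbb E[u_1^\top Jp]=\langle J,\tau\rangle$.

The $L^4$ norms of $|u_1|$, $|p|$ and $|w|$ are at most $C\sqrt T$, $C\|\tau\|$ and $C(\sqrt T+b\|\tau\|)$, respectively. Since $b\sqrt{h'}=\beta h'$, Hölder's inequality yields
$$\big|\psi'(s)+\beta h'\langle J,\tau\rangle\big|\le C\Lambda_0Th\,b\|\tau\|\big(\sqrt T+b\|\tau\|\big)\le C\Lambda_0T^2h\Big(a+\frac{b^2\|\tau\|^2}{a}\Big).\tag{6}$$

*Averaging.* We have $\mathbb E_\zeta\langle J,\tau\rangle=\|D\|^2$ and $\mathbb E_\zeta\|\tau\|^2\le\rho\|D\|^2$. By (5) and (6), the mean of $f$ under the shifted law is at most
$$f_h-\beta h'\|D\|^2+C\Lambda_0T^2h\big(a+\beta^2h\rho\|D\|^2/a\big).$$
The Gibbs inequality now bounds the logarithm in the statement from below by
$$-\beta f_h+\Big(\frac{1+2a}{2}-\frac{C\Lambda_0T^2\beta h\rho}{a}\Big)\beta^2h\|D\|^2-C\Lambda_0T^2\beta ha .$$
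By (4), for large $C_1$ the bracket is at least $(1+a)/2$, and the last term is at most $\Lambda\beta ha/2$ in size. ∎

Together, Lemmas 2 and 3 give
$$\mathbb Ee^{-\beta f(\sqrt hG)}\le e^{\Lambda\beta ha}\;\mathbb Ee^{-\beta f(\sqrt{h'}uv^\top)}.\tag{7}$$

### A.3 Proof of Theorem 2

Set
$$\beta=\frac{2(K+1)}{\varepsilon},\qquad a=\frac{\varepsilon}{4L\Lambda},\qquad r=\Big\lceil\frac{2+\sqrt{2\Lambda\beta T}}{a}\Big\rceil,\qquad h=\frac\lambda r,\qquad\rho=\frac Tr .$$
Then (4) holds. Since $1/a\le C\mu$ and $\Lambda T/\varepsilon\le C\mu$, we have $r\le C\mu^{3/2}\sqrt{K+1}$.

Start from $\Delta=\sqrt\lambda G$ and change the laws of the layers in the order $1,\dots,L$. At layer $l$, condition on the earlier updates. Let $P$ project onto the top $r$ eigenvectors of $\mathbb EQ_\zeta Q_\zeta^\top$ from (3), with $P=I$ if $n_l\le r$. This second-moment matrix has trace at most $T$, so $X=(I-P)Q_\zeta$ satisfies $\|\mathbb EXX^\top\|_{\rm op}\le\rho$.

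The later updates are still independent Gaussians, and $P$ does not depend on them. With independent standard Gaussian matrices $G^{(i)}$, we may write
$$\Delta_l=\sqrt\lambda\,G^{(0)}P+\sum_{i=1}^r\sqrt h\,G^{(i)}(I-P).$$
Condition on all updates and summands except one increment $\sqrt hG^{(i)}$. By (3) and translation, $F_\delta$ is a function of that increment of the kind treated in A.2. Inequality (7) therefore lets us replace the increment by an independent $\sqrt{h'}u_iv_i^\top$. After $r$ replacements, $\Delta_l$ has rank at most $2r$.

Once all layers have been treated, we have a random update $Z$ with ranks at most $2r$. Since $rh\le2$,
$$\mathbb Ee^{-\beta F_\delta(Z)}\ge e^{-2L\Lambda\beta a}\,\mathbb Ee^{-\beta F_\delta(\sqrt\lambda G)}\ge\exp\big(-2L\Lambda\beta a-\beta\,\mathbb E_\nu F_\delta-K\big).\tag{8}$$
The second step is the Gibbs inequality. Hence some value of $Z$ satisfies $F_\delta(Z)\le\mathbb E_\nu F_\delta+\varepsilon$. For that $Z$, some value of $N$ satisfies $F(Z+\delta N)\le F_\delta(Z)$. The update $Z+\delta N$ has ranks at most $2r+10T\le C\mu^{3/2}\sqrt{K+1}$. ∎

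### A.4 Proof of Theorem 1

**Lemma 4.** *If the $(\eta,\delta)$-intrinsic dimension is at most $k$, then there are $\nu$ and $\lambda\in[1,2]$ with*
$$\mathbb E_\nu F_\delta\le\eta+\varepsilon/2,\qquad\mathrm{KL}(\nu\|\mathcal N(0,\lambda I))\le C\mu k .$$

*Proof.* The set $\mathcal S=\{F_\delta\le\eta\}$ is closed and nonempty. Let $g$ be the Euclidean distance to $\mathcal S$. Write $G_\theta=\sum_j\theta_jG_j$ and $Z_\theta=g(G_\theta)$.

We first recall Schechtman's increment argument. For unit vectors $\theta,\theta'$, the vectors $\theta_\pm=(\theta\pm\theta')/2$ are orthogonal, so $G_{\theta_+}$ and $G_{\theta_-}$ are independent. Given $G_{\theta_+}$, the difference $Z_\theta-Z_{\theta'}$ has the law of
$$g(G_{\theta_+}+|\theta_-|G)-g(G_{\theta_+}-|\theta_-|G).$$
This function of $G$ is odd and $|\theta-\theta'|$-Lipschitz. Dudley's inequality therefore applies.

Combining it with concentration at one fixed $\theta$, we get
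$$\inf_\theta Z_\theta\ge\mathbb Eg(G)-C\sqrt k$$
with probability at least $1-3e^{-k-2}>1-e^{-k}$. By hypothesis, the infimum is zero with probability at least $e^{-k}$. Hence $\mathbb Eg(G)\le C\sqrt k$, and the Poincaré inequality gives $\mathbb Eg(G)^2\le Ck$.

Let $\Pi(G)$ be a measurably chosen nearest point of $\mathcal S$. Let $\nu$ be the law of $\Pi(G)+\alpha G'$, where $G'$ is independent and $\alpha^2=\varepsilon/(2L\Lambda_0\sqrt T)$. Compare the joint laws of $(G,\Pi(G)+\alpha G')$ and $(G,G+\alpha G')$. By data processing,
$$\mathrm{KL}\big(\nu\,\|\,\mathcal N(0,(1+\alpha^2)I)\big)\le\frac{\mathbb Eg(G)^2}{2\alpha^2}\le C\mu k .$$
Adding $\alpha G'_l$ to one layer replaces $\Phi(\cdot,0)$ by $\Phi(\cdot,\alpha^2I)$ in (3). This changes the mean loss by at most $\Lambda_0\alpha^2\sqrt T$. Summing over the layers gives $\mathbb E_\nu F_\delta\le\eta+\varepsilon/2$. ∎

Theorem 1 follows by applying Theorem 2 to this $\nu$, with accuracy $\varepsilon/2$ and $K=C\mu k$. ∎

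### A.5 Proof of Theorem 3

Here $T=1$. We work with the $\kappa$-spread version, which also has the form (1) and whose loss dominates the original loss. In (3), either $Q_\zeta$ is a $\kappa$-spread unit vector $x$, or $\Phi_\zeta$ is constant. Use the notation of A.2 with $X=Q_\zeta$ and $\rho=1$.

**Lemma 5.** *Suppose $\kappa h\le a\le1$ and $\kappa\Lambda\beta h\le a^2$. Then the conclusion of Lemma 3 holds with $v=\sqrt n\,e_i$, where $i$ is uniform on $\{1,\dots,n\}$ and independent of $u$.*

*Proof.* This time shift $u$ to $u-\beta\sqrt{h'}Dv$. Since $\mathbb Evv^\top=I$, the divergence is again $\beta^2h'\|D\|^2/2$.

For spread $x$, the scalar $\omega=v^\top x$ satisfies $\mathbb E\omega v=x$, $\mathbb E\omega^2=1$ and $\omega^2\le\kappa$. The mean of $\varphi$ under the shifted law is $\mathbb E\Phi(-\beta h'\omega Dv,\,h'\omega^2)$. Taylor expansion about $(0,h)$ bounds it by
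$$\Phi(0,h)-\beta h'\langle J,Dx\rangle+C\Lambda_0h\big(a+\kappa h+\kappa\beta^2h\|D\|^2\big).$$
This bound is trivial when $\Phi$ is constant. Averaging over $\zeta$ and applying the Gibbs inequality gives the lower bound
$$-\beta f_h+\Big(\frac{1+2a}2-C\Lambda_0\kappa\beta h\Big)\beta^2h\|D\|^2-C\Lambda_0\beta ha .$$
For large $C_1$, this is at least $\Xi-\Lambda\beta ha/2$. ∎

**An update with few columns.** Take $\nu$, $\lambda$ and $K=C\mu k$ from Lemma 4. Set
$$\beta=\frac{8(K+1)}\varepsilon,\qquad a=\frac{\varepsilon}{16L\Lambda},\qquad r=\lceil C_2\kappa\mu^4k\rceil,\qquad h=\frac\lambda r .$$
For a large absolute constant $C_2$, the hypotheses of Lemmas 2 and 5 hold. Run the replacement argument of A.3 with $P=0$. Each new increment has one nonzero column. By (8), some update $Z$ with at most $r$ nonzero columns per matrix satisfies $F_\delta(Z)\le\eta+3\varepsilon/4$.

The noise must also be confined to few columns. Let $S_l\in\mathbb R^{r\times n_l}$ have independent rows $\sqrt{n_l/r}\,e_i^\top$ with $i$ uniform. Put $N_l'=U_lV_l'^\top S_l/\sqrt{10}$, where $V_l'$ is an $r\times10$ standard Gaussian matrix.

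For a spread unit vector $x$, the vector $V_l^\top x$ has law $\mathcal N(0,I_{10})$. Given $S_l$, the vector $V_l'^\top S_lx$ has law $\mathcal N(0,|S_lx|^2I_{10})$. Their total variation distance is at most $C\,\big||S_lx|^2-1\big|$. The mean of this bound is at most $C\sqrt{\kappa/r}$, because $|S_lx|^2$ has mean one and variance at most $\kappa/r$. If $x$ is not spread, the loss is one under either noise.

Replacing the noises one layer at a time therefore costs at most $CL\sqrt{\kappa/r}\le\varepsilon/4$. Some value of $\Delta=Z+\delta N'$ thus has $F(\Delta)\le\eta+\varepsilon$ and at most $2r$ nonzero columns per matrix.

**Realization as LatTE.** Now let $l$ index all matrices of the MLP, with zero updates on those not adapted. Let $I_l$ be the set of nonzero columns of $\Delta_l$. Set
$$\bar x=x_{I_1},\qquad B_l=s_l(\Delta_l)_{:,I_l},\qquad A_l=(W_l)_{I_{l+1},:},\qquad C_l=(B_l)_{I_{l+1},:},$$
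and pad with zeros to width $2r$. Set the auxiliary rows of the last matrix and the output matrix $B$ to zero.

Suppose the input to matrix $l$ is $[z;z_{I_l}]$, apart from padding. The main output is then $(W_l+s_l\Delta_l)z$, and the auxiliary output consists of the coordinates $I_{l+1}$ of that vector. A coordinatewise activation preserves this duplication. By induction, the LatTE model computes exactly the network with update $\Delta$. If the first matrix is not adapted, then $I_1$ is empty and the input expansion can be constant. ∎

## B Proof of the Lower Bounds

All scales $s_l$ equal one. We use the following observation. Fix $H$ with $\|H\|=1$, and choose $\theta$ proportional to $(\langle G_j,H\rangle)_{j\le k}$. The components of the $G_j$ orthogonal to $H$ are independent of $\theta$. Therefore
$$G_\theta\overset{d}{=}G+(\chi-\langle G,H\rangle)H,\tag{9}$$
where $\chi^2$ is chi-squared with $k$ degrees of freedom and is independent of $G$. For large $k$, the coefficient $\chi-\langle G,H\rangle$ is at least $\sqrt k/2$ with probability at least $0.999$.

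To bound the intrinsic dimension, it suffices to show $\mathbb EF_\delta(G_\theta)\le1/100$. Markov's inequality then gives $F_\delta(G_\theta)\le1/50$ with probability at least $1/2$.

### B.1 Proof of Theorem 4

**(a)** Let $\Delta$ be $p\times p$, where $p=\lfloor c_0\sqrt k\rfloor$. The input is a uniformly chosen basis vector $e_i$. The loss is zero if $\langle\Delta e_i,e_i\rangle>|\Delta e_i|/2$, and one otherwise.

Apply (9) with $H=I/\sqrt p$. The noisy output is $(G+\delta N)e_i$, whose mean squared norm is at most $2p$, plus a multiple of $e_i$. With probability at least $0.999$, that multiple is at least $\sqrt p/(2c_0)$. For small $c_0$, the expected loss is at most $1/100$.

Now let $P$ project onto the column space of an update of rank $r$. Success on $e_i$ implies $|Pe_i|^2>1/4$. Since $\sum_i|Pe_i|^2=r$, the loss is at least $1-4r/p$. This is at least $1/2$ when $r\le p/8$.

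**(b)** Let $x\sim\mathcal N(0,I_d)$. The loss is zero if $\big|\log(|\Delta x|^2/d^2)\big|\le A/\sqrt d$, and one otherwise. Here $A$ is a large absolute constant.

The quantity $|(G+\delta N)x|^2/d^2$ has the law of a product of three independent factors: two copies of $\chi_d^2/d$, and $1+\delta^2\chi_{10}^2/10$. For $\delta\le d^{-1/4}$, the logarithm of each factor is at most $A/(3\sqrt d)$ in absolute value with probability at least $0.999$. The intrinsic dimension is therefore one.

The zero update has loss one. If $\Delta$ has rank $r\ge1$, write the projection of $x$ onto its row space in polar coordinates. This shows that $\log|\Delta x|^2$ is the sum of $\log\chi_r^2$ and an independent variable. By Stirling's formula, the density of $\log\chi_r^2$ is at most
$$(r/2)^{r/2}e^{-r/2}/\Gamma(r/2)\le C\sqrt r.$$
The success probability is thus at most $CA\sqrt{r/d}$, which is at most $1/2$ when $r\le cd$. ∎

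### B.2 Proof of Theorem 5

**The task.** Let $A$ be a large absolute constant and $\gamma=A/\sqrt k\le1/2$. Choose an even $m$ sufficiently large in terms of $k$, and then $R$ sufficiently large in terms of both. Let $e\in\{\pm1\}^m$ have equally many entries of each sign.

Draw a uniform label $y\in\{\pm1\}$. Given $y$, draw independent $x_i\sim\mathcal N(0,(1+y\gamma e_i)^2)$. Independently, draw $w$ uniformly from $\{0,1\}^m$. The input is $(x,w)$, and the frozen matrices are
$$W_1=I_{2m},\qquad W_2=[\,0\;\;{-R}I_m\,],\qquad W_3=I_m .$$
Let $\operatorname{sgn}t=1$ for $t>0$ and $\operatorname{sgn}t=-1$ otherwise. An output $o\in\mathbb R^m$ has loss zero if
$$o_j=0\ \text{ whenever }w_j=1,\qquad\text{and}\qquad y\sum_{j:\,w_j=0}\operatorname{sgn}o_j>\sqrt m .\tag{10}$$
Otherwise it has loss one.

**Intrinsic dimension.** The input to $W_2$ is $z=(\sigma(x),w)$. For a standard normal $g$, the function $t\mapsto\mathbb E\sigma(tg)$ has derivative bounded below by a positive constant on $[1/2,3/2]$. By the law of large numbers, the following hold with probability at least $0.999$:

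- $w$ has at least $m/3$ zeros and at least $m/3$ ones;
- $y\langle e,\sigma(x)\rangle\ge c\gamma m$.

In that case $m/3\le|z|^2\le2m$, and $z$ is $6$-spread.

Apply (9) with $H=\mathbf 1\,(e,0)^\top/m$. Given the example and $V$, the coordinates $g_j$ of $(G+\delta N)z/|z|$ are independent centered Gaussians with a common variance. With probability at least $0.999$, this variance lies in $[1,C]$. On the events above and the event following (9), the term along $H$ shifts every $g_j$ by at least $cA/\sqrt m$ in the direction $y$.

By monotonicity, the signed sum in (10) is then at least
$$y\sum_{j:\,w_j=0}\operatorname{sgn}\big(g_j+ycA/\sqrt m\big).$$
Given the example and $V$, this sum has mean at least $c'A\sqrt m$ and variance at most $m$. For large $A$, it exceeds $\sqrt m$ with probability at least $0.999$. For large $R$, the first condition in (10) also holds with probability at least $0.999$. The expected loss of the $6$-spread version is therefore at most $1/100$.

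**Lower bound for LatTE.** Fix a model of width $r\le ck$. Let $z'\in\mathbb R^m$ be the main part of its second hidden layer.

Because $W_1=I$ and $W_2$ ignores the first $m$ coordinates, $z'$ depends on $x$ only through the input expansion and the rows of $A_1$. Hence $z'$ is a function of $(w,Q^\top x)$ for a fixed matrix $Q$ with at most $2r$ orthonormal columns. The final output lies in $z'+\mathcal V$, where $\mathcal V$ is spanned by the columns of $B_3$ and $B$. In particular, $\dim\mathcal V\le2r$.

Under either label, $Q^\top x$ is a centered Gaussian whose covariance is at least $I/4$ and within $3\gamma$ of $I$ in operator norm. The divergence between the two laws is at most $C\gamma^2r$. By Pinsker's inequality, their total variation distance is at most $1/10$ when $c$ is small. We can therefore couple a positive and a negative example so that they share $w$, and share $z'$ with probability at least $9/10$.

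Suppose they share $z'$ and both outputs satisfy (10). The difference of the outputs belongs to $\mathcal V$, has more than $\sqrt m$ nonzero coordinates, and vanishes wherever $w_j=1$.

The zero set of a vector in $\mathcal V$ is determined by the span of the coordinate functionals on $\mathcal V$ that vanish at that vector. This span is generated by at most $2r$ of them. Thus vectors in $\mathcal V$ have at most $(m+1)^{2r}$ distinct supports. The probability that some support of size greater than $\sqrt m$ lies inside $\{j:w_j=0\}$ is at most $(m+1)^{2r}2^{-\sqrt m}$. For large $m$, this is at most $1/10$.

Both coupled examples therefore succeed together with probability at most $1/5$. Their success probabilities sum to at most $6/5$, so the loss is at least $2/5$. ∎
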